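# Tight Monotone Bounds for Stochastic Shortest Paths: subcubic time, independent of costs and probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone upper bound on the value function of an MDP guarantees the performance of its greedy policy. McMahan, Likhachev and Gordon showed how to find such a bound quickly, but their bound can exceed the optimal value by an arbitrary factor. We give an algorithm that finds monotone upper and lower bounds with relative gap at most $\delta$ at every state of a stochastic shortest path problem. With $n$ states and a constant branching factor it uses an expected $\tilde O(n^{2.5}\log(2/\delta))$ arithmetic operations. For fixed $\delta$ this is asymptotically less than the cost of evaluating one policy by Gaussian elimination. The count does not depend, even logarithmically, on the costs, the transition probabilities or the horizon. The algorithm needs only sweeps of the transition graph and undirected Laplacian solves.

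## 1. Introduction

We study the problem of reaching a goal at minimum expected cost in a finite Markov decision process with non-negative costs. An upper bound on the optimal value function $v^\star$ is called monotone if no Bellman backup increases it. The greedy policy of such a bound costs no more than the bound says, so a tight monotone bound supplies both a good policy and an easily checked proof of its quality.

McMahan et al. (2005) introduced a way to construct monotone upper bounds, in order to initialize Bounded RTDP. Their Theorem 3 combines a cost estimate $w$ and a goal probability $p_g$ into a bound $w+\lambda(1-p_g)$, where $\lambda$ is a ratio of one-step residuals. Their procedure DS-MPI finds suitable $w$ and $p_g$ in one Dijkstra-like sweep. The running time depends only on the size of the problem, but the only promise about the size of the bound is that it is finite. The alternative they consider is to evaluate a proper policy, which takes $O(n^3)$ operations on $n$ states and can also give a poor bound.

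We keep the form of their bound and the independence from the numerical data, and we make the bound tight. For a problem with $m$ transitions, we compute monotone bounds satisfying
$$v_\ell\le v^\star\le v_u,\qquad v_u-v_\ell\le\delta v^\star$$
in an expected $\tilde O(m^2\sqrt n\,\log(2/\delta))$ operations. Throughout, $\tilde O$ hides powers of $\log m$ and nothing else. With the constant branching factor assumed by McMahan et al., $m=O(n)$ and the exponent of $n$ is $2.5$.

Later methods tighten bounds by value iteration (Hansen, 2011; Baier et al., 2017; Quatmann & Katoen, 2018; Hartmanns & Kaminski, 2020), and the number of iterations depends on the probabilities. Strongly polynomial bounds are available for a fixed discount factor (Ye, 2011; Graur et al., 2026) and for deterministic dynamics (Post & Ye, 2015). Ibsen-Jensen (2026) treats doubly exponentially small stopping probabilities, even in concurrent games, in time polynomial in the length of a succinct input. Kaul and Végh (2026) show that directly following the central path cannot solve MDPs exactly in strongly polynomial time.

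The closest running times come from fast interior point methods (Cohen et al., 2021; van den Brand et al., 2021). The latter paper solves discounted problems with $|A|$ actions per state in $n^2|A|+n^{2.5}$ operations, up to factors that include the logarithm of the horizon. That logarithm is not bounded in terms of $n$. Without discounting it can be of order $n$ even when every probability is $1/3$ or $2/3$, and these bounds then exceed $n^3$. We know of no published subcubic bound for approximating $v^\star$ within a constant factor on all problems of constant branching factor.

Our method divides the Bellman slack of each action among its outcomes, which turns the MDP into a graph with arc lengths. We then increase the product of the lengths. When progress is slow, the current point is well centered for an MDP with slightly different probabilities, and this bounds the progress that remains. As the remaining progress shrinks, we can afford more expensive steps.

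Several ingredients are borrowed. The outer loop is the method of centers (Renegar, 1988). Our long steps follow an auxiliary central path (Nesterov & Nemirovskii, 1994), with an analysis in the style of Gonzaga (1991). Laplacian solvers were brought into interior point methods by Daitch and Spielman (2008). Our sweep is essentially the rough balancing that Orlin and Végh (2023) use for deterministic shortest paths. The perturbation bound for stationary distributions is of the kind proved by O'Cinneide (1993).

The improvement over DS-MPI is in accuracy; DS-MPI remains faster, and both methods visit every state. We count exact arithmetic operations and comparisons, and make no claim about bit complexity. Randomness affects only the running time.

## 2. Basic Results

The problem has a set $S$ of $n$ states, a zero-cost absorbing goal $\mathsf g$, finitely many actions, costs $c(x,a)\ge0$ and probabilities $P^a_{xy}$. Let $m$ count the triples $(x,a,y)$ with $x\ne\mathsf g$ and $P^a_{xy}>0$, so $m\ge n-1$. A policy is *proper* if it reaches $\mathsf g$ almost surely from everywhere. As usual, we assume that some stationary policy is proper and that each improper one has infinite cost from some state. Under these assumptions $v^\star$ is the unique solution of the Bellman equations, and this remains true if negative costs are allowed (Bertsekas & Tsitsiklis, 1996, Sec. 2.2).

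Value functions vanish at $\mathsf g$. Write $Q_v(x,a)=c(x,a)+\sum_yP^a_{xy}v(y)$. We call $v$ a *monotone lower bound* if $v(x)\le\min_aQ_v(x,a)$ for all $x$, and a *monotone upper bound* if the reverse inequality holds for all $x$. The next two facts are Theorems 1 and 2 of McMahan et al. (2005).

**Theorem 1** *Every monotone lower bound is at most $v^\star$, and every monotone upper bound is at least $v^\star$.*

**Theorem 2** *A policy that is greedy for a monotone upper bound $v_u$ has expected cost at most $v_u(x)$ from each state $x$.*

Two examples show how loose DS-MPI can be. First, give a single state two actions. One costs $1$ and reaches the goal with probability $1/2$, and the other costs $C>2$ and reaches it surely. DS-MPI selects the second action and returns $C$, while $v^\star=2$.

Second, take a corridor $\mathsf g,x_1,\dots,x_k$ with one unit-cost action per state. The action moves toward $\mathsf g$ with probability $2/3$ and otherwise moves away, or stays in place at $x_k$. DS-MPI finds $p_g(x_k)=(2/3)^k$, which forces $\lambda\ge w(x_k)/p_g(x_k)\ge(3/2)^k$. Its bound at $x_1$ is at least $(3/2)^k/3$, while $v^\star(x_1)\le3$.

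We use three published tools. Each concerns a strongly connected directed graph with $m$ arcs, possibly with loops and parallel arcs. For an arc $e$ from $x$ to $y$, put $\nabla_eh=h(y)-h(x)$. A *circulation* is an assignment of numbers to the arcs with inflow equal to outflow at each node. Unmarked norms are Euclidean, and products and quotients of vectors are entrywise.

**(A) Laplacian solves** (Kelner et al., 2013). For positive arc lengths $\ell$, let $\Pi$ be the orthogonal projector onto the subspace $\{\nabla h/\ell\}$ of $\mathbb R^m$. Given $z\in\mathbb R^m$ and $\eta\in(0,1)$, one can find $h$ with
$$\|\nabla h/\ell-\Pi z\|\le\eta\|\Pi z\|$$
in an expected $\tilde O(m\log(2/\eta))$ operations, whatever the lengths. This is the usual energy-norm guarantee for the undirected Laplacian with conductances $\ell_e^{-2}$. The cited solver also returns a feasible flow, so its accuracy can be checked through the duality gap and an unsuccessful call repeated. We call such a solve a *projection*. We always use $\eta\ge m^{-O(1)}$.

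**(B) The Markov chain tree theorem** (see Anantharam & Tsoucas, 1989). For positive arc weights $r$, let $W_x(r)$ be the sum, over spanning trees directed toward $x$, of the product of their arc weights. The numbers $\kappa(\text{tail of }e)\,r_e$ form a circulation exactly when $\kappa$ is proportional to $W(r)$.

**(C) The component hierarchy** (Tarjan, 1983). Insert the arcs in order of length, breaking ties arbitrarily. The strong components that appear form a rooted tree under inclusion. This tree, and the arc that creates each component, can be found in $O(m\log m)$ operations.

## 3. Tight Monotone Bounds

Our main result is the following.

**Theorem 3** *For every $\delta\in(0,1)$, one can compute a monotone lower bound $v_\ell$ and a monotone upper bound $v_u$ such that*
$$v_u(x)-v_\ell(x)\le\delta\,v^\star(x)\quad\text{for all }x\in S,$$
*using an expected $\tilde O(m^2\sqrt n\,\log(2/\delta))$ operations. In particular, the greedy policy of $v_u$ costs at most $(1+\delta)v^\star(x)$ from every state $x$.*

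In this section we build the bounds from a centering subroutine. Sections 4 and 5 supply the subroutine.

It is convenient to allow actions at the goal, so we work with a slightly more general object. A *network* has $n\ge2$ nodes and a list of actions. Action $a$ has a tail $x_a$, a real cost $c_a$, and $k_a\ge1$ arcs leaving $x_a$. These arcs, written $e\in a$, have probabilities $P_e>0$ that sum to one. The *slack* of $a$ under a function $v$ on the nodes is
$$s_a(v)=c_a+\sum_{e\in a}P_e\nabla_ev .$$
We call $v$ *feasible* if all slacks are non-negative, and *strictly feasible* if all are positive. The network is *regular* if it is strongly connected and has a strictly feasible point.

A *flow* assigns a number $f_a>0$ to each action so that the numbers $f_aP_e$ form a circulation. For any flow and any $v$,
$$\sum_af_as_a(v)=\sum_af_ac_a. \tag{1}$$

**Theorem 4** *Given a regular network with $n$ nodes and $m$ arcs, and any feasible point, one can compute in an expected $\tilde O(m^2\sqrt n)$ operations a strictly feasible $v$ and numbers $\hat f_a>0$ with the following property. For some positive function $\kappa$ on the nodes, $f_a=\kappa(x_a)\hat f_a$ is a flow and*
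$$k_a/3\le f_as_a(v)\le3k_a\quad\text{for every action }a. \tag{2}$$

We call this computation *centering*. The function $\kappa$ is used only in proofs. Adding a constant to $v$ changes no slack, so we may keep $v(\mathsf g)=0$.

**Proof of Theorem 3:**

*Preparation.* No stationary policy has a recurrent class other than $\{\mathsf g\}$ on which all costs vanish. Otherwise we could keep its actions on that class and follow a proper policy elsewhere, and obtain an improper policy with finite costs.

It follows that $\{x:v^\star(x)=0\}$ is the largest set $Z$ in which every state has a zero-cost action with all outcomes in $Z$. We find $Z$ in $O(m)$ operations by repeatedly deleting states that lack such an action, and we merge $Z$ into the goal. This preserves our assumptions and the remaining optimal values. Non-negative monotone bounds for the merged problem stay monotone when extended by zero on $Z$. Our bounds will be non-negative, since the claimed gap gives $v_\ell\ge(1-\delta)v^\star$. So assume that $n\ge2$ and that $v^\star>0$ off the goal.

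Subtracting a sufficiently small positive constant from all costs off the goal leaves a positive average cost on every recurrent class other than $\{\mathsf g\}$. The modified problem therefore has a Bellman solution $v^\circ$. Under the original costs, $v^\circ$ gives positive slack to every action off the goal.

*Rough values.* Form a network from the actions off the goal. For each $x\ne\mathsf g$, add a zero-cost action with a single arc from $\mathsf g$ to $x$; its slack is $v(x)$. This network is strongly connected and has at most $2m$ arcs. The points $0$ and $v^\star$ are feasible, and a small move from $v^\star$ toward $v^\circ$ gives a strictly feasible point.

Center this network and call the result $v^1$. By (1) and (2), $\sum_af_as_a(v^\star)\le6m$. The added action for $x$ has flow at least $1/(3v^1(x))$. Together with Theorem 1, this gives
$$v^1\le v^\star\le18m\,v^1 .$$
Define a probability distribution on $S\setminus\{\mathsf g\}$ by $b(x)=\sigma/v^1(x)$, where $\sigma$ is the normalizing constant. Then $b\cdot v^\star\le18mn\sigma$.

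*The lower bound.* Replace the added actions by one action $o$ at the goal, with cost $-z$ and outcome distribution $b$. Divide its outcomes into parallel arcs so that $k_o=m$. The network now has $2m$ arcs, and $s_o(v)=b\cdot v-z$.

Start with $z=0$ and $v=v^1$. Center the network, and stop if
$$s_o(v)\le\delta\sigma/81. \tag{3}$$
Otherwise increase $z$ by $s_o(v)/2$ and repeat. The current point stays strictly feasible, so every network in this loop is regular. Also $v\le v^\star$, so $v^\star$ stays feasible.

After each centering, (1) and (2) give $f_o\,(b\cdot v^\star-z)\le6m$ and $f_os_o(v)\ge m/3$. Hence
$$(b\cdot v^\star-z)/18\le s_o(v)\le b\cdot v^\star-z .$$
Each repetition multiplies $b\cdot v^\star-z$ by at most $35/36$, so (3) holds after $O(\log(2m/\delta))$ centerings. Let $v_\ell$, $\hat f$ and $f$ come from the last one. Feasibility says that $v_\ell$ is a monotone lower bound.

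*The upper bound.* Let $\pi$ be the randomized policy with $\pi(a\mid x)$ proportional to $\hat f_a$, and hence to $f_a$, among the actions at $x$. It is proper because it gives every action positive probability. Write $P^\pi$ for its transition matrix. For $x\ne\mathsf g$, let $f_x$ and $k_x$ be the sums of $f_a$ and $k_a$ over the actions at $x$, and put
$$\bar s_x=\sum_a\pi(a\mid x)\,s_a(v_\ell).$$
By (2), $f_x\bar s_x\le3k_x$.

Build a final network on the same $2m$ arcs. At each $x\ne\mathsf g$, merge the actions into one action of cost zero, with arc probabilities $\pi(a\mid x)P_e$. Give $o$ cost $1$. The point $0$ is feasible, and a small negative multiple of the expected time to the goal under $\pi$ is strictly feasible. Center the network and write the result as $-h$. The slack at $x\ne\mathsf g$ is
$$s'_x=h(x)-\sum_yP^\pi_{xy}h(y)>0 .$$
As in the construction of McMahan et al., with $v_\ell$ in place of $w$ and $h$ in place of $1-p_g$, set
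$$\lambda=\max_{x\ne\mathsf g}\frac{\bar s_x}{s'_x},\qquad v_u=v_\ell+\lambda h .$$
Then $v_u(x)-\sum_a\pi(a\mid x)Q_{v_u}(x,a)=\lambda s'_x-\bar s_x\ge0$. So $v_u$ is a monotone upper bound, and $\lambda h\ge0$ by Theorem 1.

It remains to bound $\lambda h$. The numbers $f_x$ and $f_o$ form a flow in the final network. That network has one action per node, so by (B) its flow is unique up to scale. Thus (2) gives a number $\nu>0$ with
$$k_x/3\le\nu f_xs'_x\le3k_x\quad\text{for all }x\ne\mathsf g .$$
The left inequality gives $\lambda\le9\nu$. The right inequality and (1) give $f_o\,(b\cdot h)=\sum_xf_xs'_x\le3m/\nu$. Finally, (3) and $f_os_o(v_\ell)\ge m/3$ give $f_o\ge27m/(\delta\sigma)$. Therefore
$$\lambda\,(b\cdot h)\le27m/f_o\le\delta\sigma .$$
Every term on the left is non-negative, so $\lambda h(x)\le\delta\sigma/b(x)=\delta v^1(x)\le\delta v^\star(x)$. The statement about the greedy policy follows from Theorems 1 and 2. □

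## 4. The Centering Algorithm

From now on $n$ and $m$ are the numbers of nodes and arcs of a regular network, so $m\ge n\ge2$. Put $K=4n^2m^2$. For strictly feasible $v$, define the potential and its *deficit* by
$$\Phi(v)=\sum_ak_a\log s_a(v),\qquad\Gamma(v)=\sup_{v'}\Phi(v')-\Phi(v),$$
where the supremum is over strictly feasible points and logarithms are natural.

Non-negative arc lengths $\ell$ *represent* $v$ if $\sum_{e\in a}P_e\ell_e=s_a(v)$ for each action. The *even split* is the representation $\ell_e=s_a(v)/(k_aP_e)$. For positive lengths, let
$$F(\ell)=\sum_a\sum_{e\in a}\log(k_aP_e\ell_e).$$
By concavity, $F(\ell)\le\Phi(v)$ whenever $\ell$ represents $v$, with equality for the even split.

A *shift* by $h$ replaces $(v,\ell)$ with $(v+h,\ell+\nabla h)$. We allow it only if the new lengths are non-negative; they then represent the new point. A shift preserves the length of every directed cycle.

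Algorithm 1 gives the procedure. A *phase* consists of the steps made with one value of $T$. A step either increases $\Phi$ or *stalls*, in which case it leaves $v$ unchanged.

```
Initialization:
  repeat n − 1 times
    take the even split of v and apply Sweep

Main loop:
  T0 ← least power of two with T0² ≥ n
  for T = T0, T0/2, ..., 1
    repeat LongStep(T) until it stalls
  for T = 1/2, 1/4, ..., 1/T0
    repeat ShortStep(T) until it stalls
  return v and the vector f̂ from the last stall
```
Algorithm 1: Centering

### 4.1. Sweeps

For an arc $e$, let $\rho_e$ be the least $r\ge0$ such that the ends of $e$ are strongly connected by arcs of length at most $r$. A sweep lengthens the arcs for which $\ell_e$ is far below $\rho_e$, at little cost to the others.

**Lemma 5** *Given lengths $\ell\ge0$, in $O(m\log m)$ operations one can find a shift, called Sweep, whose result $\ell'$ satisfies, for every arc:*

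1. *$\ell'_e\ge(1-\frac1{2m})\ell_e$;*
2. *$\ell'_e\ge\rho_e/(2nm)$, where $\rho$ is computed from $\ell$;*
3. *every shift $\ell''$ of $\ell'$ has $\ell''_e\le4n^2m\,\ell'_e$.*

**Proof:** Compute the tree in (C), and label each component with the length of the arc that creates it. Labels do not decrease toward the root. For an arc that is not a loop, $\rho_e$ is the label of the lowest common ancestor of its ends.

At a component with label $r$, the arcs shorter than $r$ that join different children form an acyclic graph on the children. Order the children so that these arcs point forward. Doing this throughout the tree orders the leaves. Place the leaves on a line in that order, separating consecutive leaves by the label of their lowest common ancestor. Let $h$ give their positions. Each arc is examined at only one component, so this takes $O(m\log m)$ operations.

Between the ends of an arc $e$ that is not a loop, every gap is at most $\rho_e$ and some gap equals $\rho_e$. A loop has $\rho_e=\nabla_eh=0$. Thus
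$$|\nabla_eh|\le n\rho_e,\qquad\text{and}\qquad\nabla_eh\ge\rho_e\ \text{ if }\ell_e<\rho_e .$$
Shift by $h/(2nm)$. If $\ell_e<\rho_e$, then $\ell'_e\ge\ell_e+\rho_e/(2nm)$. Otherwise $\ell'_e\ge(1-\frac1{2m})\ell_e\ge\rho_e/2$. This proves the first two claims.

For the third, complete $e$ to a simple cycle inside its strong component at threshold $\rho_e$. Each other arc $e'$ of the cycle has $\ell_{e'}\le\rho_e$ and $\rho_{e'}\le\rho_e$. Hence $\ell'_{e'}\le2\rho_e\le4nm\,\ell'_e$. The cycle has length at most $4n^2m\,\ell'_e$, and further shifts preserve this length. □

### 4.2. Measuring Progress

The next lemma bounds the deficit in terms of the change in probabilities needed to turn the reciprocal slacks into a flow.

**Lemma 6** *Let $v$ be strictly feasible, and let $\hat f_a=\omega_ak_a/s_a(v)$ with $2/3\le\omega_a\le4/3$. Suppose that the numbers $q_e=\hat f_aP_e\exp(\theta_e)$, for $e\in a$, form a circulation. Put*
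$$D=\sum_x\ \max_{e\text{ with tail }x}|\theta_e| .$$
*Then $f_a=\kappa(x_a)\hat f_a$ is a flow for some $\kappa$ with $|\log\kappa|\le D$, and $\Gamma(v)\le m(2D+1)$. If $D\le1/2$, this flow satisfies (2).*

**Proof:** Let $r_e=\hat f_aP_e$. Since $q$ is a circulation, (B) shows that $W_x(q)$ does not depend on $x$. Applying (B) to $r$, we see that $\kappa(x)=W_x(r)/W_x(q)$ gives a flow. A tree directed toward a root uses at most one arc out of each node, so $|\log\kappa|\le D$. Consequently
$$\tfrac23\exp(-D)\le f_as_a(v)/k_a\le\tfrac43\exp(D),$$
which implies (2) when $D\le1/2$.

For any strictly feasible $v'$, these inequalities and (1) give
$$\sum_ak_a\frac{s_a(v')}{s_a(v)}\le\tfrac32\exp(D)\sum_af_as_a(v')=\tfrac32\exp(D)\sum_af_as_a(v)\le2m\exp(2D).$$
Since $\sum_ak_a=m$, Jensen's inequality gives $\Phi(v')-\Phi(v)\le m(2D+\log2)$. □

Both kinds of step use the same rule for moving. Let $\Psi$ be $F$ minus a linear function of the lengths, and let $\gamma_e=\ell_e\,\partial\Psi/\partial\ell_e$ be its scaled gradient at $\ell>0$. For $z>-\mathbf 1$,
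$$\Psi(\ell(\mathbf1+z))-\Psi(\ell)=\langle\gamma,z\rangle-\sum_e\bigl(z_e-\log(1+z_e)\bigr). \tag{4}$$
To *move along* $d$ is to take $z=td$ with $t=1/(4\max\{1,\|d\|_\infty\})$. We claim that
$$\langle\gamma,d\rangle\ge\tfrac12\|d\|^2\quad\Longrightarrow\quad\Psi\text{ increases by at least }\min\{\tfrac1{16},\tfrac18\langle\gamma,d\rangle\}. \tag{5}$$
Indeed, $y-\log(1+y)\le y^2$ for $|y|\le1/4$, so the increase is at least $t\langle\gamma,d\rangle-t^2\|d\|^2\ge t\langle\gamma,d\rangle/2$. This equals $\langle\gamma,d\rangle/8$ if $\|d\|_\infty\le1$. Otherwise it is at least $\|d\|^2/(16\|d\|_\infty)\ge1/16$.

### 4.3. Long Steps

Let $1\le T\le2\sqrt n$, and let $\ell$ be the even split of a strictly feasible $v$. LongStep($T$) nearly maximizes $F$ over the shifts of $\ell$.

First apply Sweep to obtain $\ell^0$. For $j\ge0$ define
$$\Psi_j(\ell')=F(\ell')-\tau_j\sum_e\ell'_e/\ell^0_e,\qquad\tau_0=1,\quad\tau_j=(1-1/T)\,\tau_{j-1}.$$
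Let $J=O(T\log m)$ be the first index with $\tau_J\le1/K$.

For $j=1,\dots,J$, start from $\ell^{j-1}$ and repeat the following. At the current lengths, project the scaled gradient $\gamma$ of $\Psi_j$ with $\eta=1/10$, and call the resulting vector $d$. If $\|d\|>1/4$, move along $d$; this is a shift. Otherwise call the current lengths $\ell^j$ and go on to the next $j$.

Let $v'$ be the point reached, which is represented by $\ell^J$. Accept it if $\Phi(v')-\Phi(v)\ge T^2\log2$, and stall otherwise. The test compares a product of slack ratios with $2^{T^2}$, so it needs no logarithms.

**Lemma 7** *An accepted long step that increases $\Phi$ by $I$ uses $O((I/T)\log m)$ projections. A long step that stalls uses $O(T\log m)$ projections, and in that case $\Gamma(v)\le19m\sqrt n\,T$.*

**Proof:** The shifts of $\ell$ form a bounded set, so $F$ has a positive maximizer $\ell^\ast$ among them. Put $G=F(\ell^\ast)-F(\ell)\ge0$.

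The projection guarantee gives $\|d-\Pi\gamma\|\le\|d\|/9$. Hence $\langle\gamma,d\rangle=\langle\Pi\gamma,d\rangle\ge\|d\|^2/2$. By (5), each move increases $\Psi_j$ by at least $1/256$.

When the moves end, $\|\Pi\gamma\|\le1/3$. Consider any positive shift $\ell^j(\mathbf1+z)$, and put $r=\|z\|$. We have $y-\log(1+y)\ge y^2/(2+2|y|)$ for $y>-1$, so the right side of (4) is at most
$$r/3-r^2/(2+2r).$$
This is negative for $r>2$ and less than $1$ otherwise. So $\ell^j$ is within $1$ of the maximum of $\Psi_j$ over all shifts. The same is true for $j=0$, where the gradient vanishes.

Now $\Psi_j=(1-1/T)\Psi_{j-1}+F/T$, and therefore
$$\Psi_j(\ell^j)-\Psi_j(\ell^{j-1})\le1+\bigl(F(\ell^j)-F(\ell^{j-1})\bigr)/T .$$
Sum over $j$, using $F(\ell^0)\ge F(\ell)-1$ from Lemma 5(1). The step makes $O(J+(G+1)/T)=O(T\log m+G/T)$ projections.

By Lemma 5(3), the linear term subtracted in $\Psi_J$ lies between $0$ and $\tau_JK\le1$ on all shifts. Thus $F(\ell^J)\ge F(\ell^\ast)-2$, and so $\Phi(v')-\Phi(v)\ge G-2$. An accepted step has $G\le I+2$ and $I\ge T^2\log2$. A stalled step has $G\le3T^2$. Both counts follow.

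It remains to bound the deficit after a stall. Optimality of $\ell^\ast$ says that $q=1/\ell^\ast$ is a circulation. Apply Lemma 6 with $\omega_a=1$, so that $\hat f_aP_e=1/\ell_e$ and $\theta_e=\log(\ell_e/\ell^\ast_e)$. Since $\ell^\ast$ is a shift of $\ell$,
$$\sum_e\exp(\theta_e)=\langle q,\ell\rangle=\langle q,\ell^\ast\rangle=m .$$
Hence $G=\sum_e\phi(\theta_e)$, where $\phi(y)=\exp(y)-1-y$. The elementary inequality $\phi(y)\ge y^2/(2+|y|)$ implies $|y|\le\phi(y)+\sqrt{2\phi(y)}$. The sum defining $D$ involves $n$ distinct arcs, so by Cauchy–Schwarz
$$D\le G+\sqrt{2nG}\le3T^2+\sqrt{6n}\,T\le9\sqrt n\,T .$$
Lemma 6 now gives the claim. □

### 4.4. Short Steps

When shifts alone gain little, we combine them with transfers of length among the arcs of one action. Let $1/(2\sqrt n)\le T\le1/2$, and let $\ell$ be the even split of a strictly feasible $v$.

Let $R$ be the orthogonal projector that subtracts from each coordinate the average over the arcs of its action. Since $P_e\ell_e$ is constant within an action, adding $\ell\,(Rz)$ to the lengths changes none of the sums $\sum_{e\in a}P_e\ell_e$. We can therefore move along any direction $d=\nabla h/\ell+Rz$, and the new lengths represent $v+th$.

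**Lemma 8** *There is a procedure ShortStep($T$) that uses $O(T^{-1}\log m)$ projections and does one of two things. Either it increases $\Phi$ by at least $1/800$, or it stalls and returns a vector $\hat f$ to which Lemma 6 applies with $D\le\sqrt n\,T/2$.*

**Proof:** Put $M=\Pi+R$ and $B=T^2\mathrm{Id}+M$, and define
$$w^\ast=T^2B^{-1}\mathbf1,\qquad d^\ast=\mathbf1-w^\ast=T^{-2}Mw^\ast .$$
Both vectors have norm at most $\sqrt m$, and
$$\langle\mathbf1,d^\ast\rangle=\|d^\ast\|^2+T^{-2}\bigl(\|\Pi w^\ast\|^2+\|Rw^\ast\|^2\bigr).$$

The spectrum of $B$ lies in $[T^2,4]$. We approximate $w^\ast$ by the heavy-ball iteration (Polyak, 1964):
$$w_{j+1}=w_j-\alpha(Bw_j-T^2\mathbf1)+\beta^2(w_j-w_{j-1}),\qquad\alpha=\frac4{(2+T)^2},\quad\beta=\frac{2-T}{2+T}.$$
We start from $w_{-1}=w_0=0$ and use one projection for each product $\Pi w_j$. On each eigenspace of $B$, both characteristic roots of the recurrence have modulus $\beta$. So a perturbation is multiplied by at most $(j+1)\beta^j$ in $j$ steps, and
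$$\|w_j-w^\ast\|\le(2j+1)\beta^j\sqrt m+\eta\,(1-\beta)^{-2}\max_{i<j}\|w_i\| .$$
Here $1-\beta\ge T/2$ and $T^{-2}\le4m$. If $\eta$ is a sufficiently small inverse polynomial in $m$, induction shows that the iterates stay polynomially bounded. Then $O(T^{-1}\log m)$ iterations give a vector $w$ within any prescribed inverse polynomial distance of $w^\ast$.

Use one more projection to approximate $\Pi w$, add $Rw$, and divide by $T^2$. The result $d$ has exactly the form $\nabla h/\ell+Rz$, and it approximates $d^\ast$ to inverse polynomial accuracy. Choose the accuracy so that
$$\|\mathbf1-w-d\|\le\tfrac1{100},\qquad\|d\|^2+T^{-2}\bigl(\|\Pi w\|^2+\|Rw\|^2\bigr)\le\langle\mathbf1,d\rangle+\tfrac1{200}. \tag{6}$$

If $\langle\mathbf1,d\rangle\ge1/100$, move along $d$. The scaled gradient of $F$ is $\mathbf1$, and (6) gives $\|d\|^2\le2\langle\mathbf1,d\rangle$. By (5), $F$ increases by at least $1/800$. So does $\Phi$, because we started from the even split.

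Otherwise stall. The right side of the second inequality in (6) is then below $1/64$, so
$$\|d\|\le1/8,\qquad\|\Pi w\|\le T/8,\qquad\|Rw\|\le T/8 .$$
The vectors $w-\Pi w$ and $w-Rw$ therefore have all entries in $[2/3,4/3]$, and they differ by at most $T/4$ in norm.

The vector $w-Rw$ has a constant value $\omega_a$ on each action. Return $\hat f_a=\omega_ak_a/s_a(v)$, so that $\hat f_aP_e=\omega_a/\ell_e$. The vector $w-\Pi w$ is orthogonal to every $\nabla h/\ell$, so $q=(w-\Pi w)/\ell$ is a circulation. Lemma 6 thus applies with
$$\theta_e=\log(w-\Pi w)_e-\log(w-Rw)_e .$$
We have $\|\theta\|\le\frac32\cdot\frac T4\le T/2$, and hence $D\le\sqrt n\,\|\theta\|\le\sqrt n\,T/2$. □

## 5. Initialization and Performance Guarantees

The cost of a phase is governed by the deficit at its start. A given feasible point may have an arbitrarily large deficit, and may even have zero slacks. The initial sweeps of Algorithm 1 remove this dependence on the data. The argument resembles the analysis of Bellman–Ford: each sweep accounts for one more node, in an order that the algorithm does not need to know.

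**Lemma 9** *After the initialization, $s_a(v')\le K^{n-1}s_a(v)$ for every feasible $v'$ and every action $a$. In particular, $v$ is strictly feasible and $\Gamma(v)\le mn\log K$.*

**Proof:** Let $v^0$ be the starting point, and let $s^i_a$ be the slack after $i$ sweeps. Fix a feasible $v'$ and put $u=v'-v^0$. Number the nodes so that $u(x_1)\ge\dots\ge u(x_n)$. Let $H_j=\{x_1,\dots,x_j\}$, and let $\Delta_j=u(x_j)-u(x_{j+1})$ for $j<n$. Writing $y^+$ and $y^-$ for positive and negative parts, define
$$U_a=s^0_a+\sum_{e\in a}P_e(\nabla_eu)^+ .$$
Since $0\le s_a(v')=U_a-\sum_{e\in a}P_e(\nabla_eu)^-$, we have
$$s_a(v')\le U_a,\qquad P_e(\nabla_eu)^-\le U_a\quad(e\in a). \tag{7}$$

We show by induction on $i=0,\dots,n-1$ that $U_a\le K^is^i_a$ whenever $x_a\in H_{i+1}$. For $i=0$ this holds because $u$ does not increase along any arc out of $x_1$.

Let $i\ge1$. Let $\ell$ be the even split just before sweep $i$, and let $\rho$ be computed from $\ell$. If $j\le i$ and an arc $e\in a$ leaves $H_j$, then (7) and the induction hypothesis give
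$$\Delta_j\le(\nabla_eu)^-\le K^{i-1}s^{i-1}_a/P_e\le mK^{i-1}\ell_e .$$
Now suppose that an arc $e$ enters $H_j$. There is a path from its head back to its tail whose arcs have length at most $\rho_e$, and one of those arcs leaves $H_j$. So $\Delta_j\le mK^{i-1}\rho_e$.

For an arc $e$ with tail in $H_{i+1}$, the quantity $(\nabla_eu)^+$ is the sum of $\Delta_j$ over the sets $H_j$ that $e$ enters, and all of these have $j\le i$. Thus $(\nabla_eu)^+\le nmK^{i-1}\rho_e$.

Lemma 5(2) gives $\sum_{e\in a}P_e\rho_e\le2nm\,s^i_a$, and Lemma 5(1) gives $s^0_a\le2^is^i_a$. For $x_a\in H_{i+1}$ we conclude that
$$U_a\le\bigl(2^i+2n^2m^2K^{i-1}\bigr)s^i_a\le K^is^i_a .$$
This completes the induction. The case $i=n-1$ and (7) give the first claim. Taking $v'$ strictly feasible shows that $v$ is strictly feasible, and summing logarithms bounds the deficit. □

**Proof of Theorem 4:** Every phase has $1/(2\sqrt n)\le T\le2\sqrt n$. By Lemmas 6, 7 and 8, the phase with parameter $T$ ends with $\Gamma\le19m\sqrt n\,T$. The parameter halves between phases, and the first phase has $T\ge\sqrt n$. Together with Lemma 9, this shows that each phase starts with
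$$\Gamma=O(m\sqrt n\,T\log m).$$

By Lemmas 7 and 8, the successful steps of either kind use $O(T^{-1}\log m)$ projections per unit increase in $\Phi$. The factors of $T$ cancel, so these steps use $O(m\sqrt n\log^2m)$ projections in each phase. The stall that ends the phase uses $O(\sqrt n\log m)$ more.

There are $O(\log n)$ phases. Each projection takes an expected $\tilde O(m)$ operations, and the other work in the main loop is $\tilde O(m)$ per projection. The initialization takes $O(nm\log m)$ operations. The total is $\tilde O(m^2\sqrt n)$.

The last phase has $T\le1/\sqrt n$, so its stall gives $D\le1/2$. Lemma 6 then supplies a flow satisfying (2). □

This also completes the proof of Theorem 3. The pointwise minimum of two monotone upper bounds is again one, so a single extra run of DS-MPI ensures that the result is nowhere worse than the DS-MPI bound. Discounted problems with non-negative costs are covered for every discount factor, by adding to each action a transition to the goal.

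## 6. Conclusions

The monotone upper bound of McMahan et al. can be made accurate to any relative tolerance, at all states at once and with a matching monotone lower bound. For constant branching this takes $\tilde O(n^{2.5}\log(2/\delta))$ operations, however small the probabilities and however long the horizon. We have not implemented the algorithm or analyzed it in finite precision. Its initialization takes only $\tilde O(nm)$ operations, and it would be interesting to know whether the whole computation can be done within that bound.
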